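# Scaling of the Minimum Time Headway with Look-Ahead Range in Linear Vehicle Platoons under Noisy V2V Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the time headway of a platoon can be reduced by listening to $r$ predecessors when each Vehicle-to-Vehicle (V2V) message is multiplied by a noise factor in $[1-1/\rho,\,1+1/\rho]$ with unknown mean. The vehicles have uncertain actuation lags, a positive actuation delay, exact on-board sensors and identical linear time-invariant controllers. For every signal-to-noise ratio $\rho>1$, we show that the usual static-gain law has a positive headway floor independent of $r$, whereas dynamic controllers drive the headway to zero like a power of $r$. However, no controller in the class attains the $1/r$ decay known for ideal links. For acceleration messages, the minimum headway lies between two powers $r^{-1+\beta}$, and both exponents satisfy $\beta\sim\log\log\rho/\log\rho$ as $\rho\to\infty$. The lower bounds need only string stability of the mean motion. With a filter at the sender, our designs also give a length-independent energy bound for every noise realization, for maneuvers with square-integrable acceleration and speed deviation.

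## I. Introduction

Under a Constant Time Headway Policy (CTHP), the throughput of a lane is limited by the smallest headway at which disturbances remain bounded along the platoon. V2V communication lowers this limit. With actuation lag at most $\tau_0$, the standard law based on on-board sensors needs a headway of $2\tau_0$. Darbha, Konduri and Pagilla [2] showed that exact information from $r$ predecessors permits headways close to $2\tau_0/(1+r)$. Related bounds, including the effect of communication delay, appear in [3]–[5].

Imperfect links have been studied in the form of packet loss [6] and additive noise [7]. The closest work to ours is that of Ma, Pagilla and Darbha [1], where the communicated acceleration is multiplied by a noise factor in $[1-1/\rho,1+1/\rho]$ whose mean is unknown. For one predecessor and three static gains, they prove that any headway above $\tau_0(1+\rho^{-1/2})^2/(1+\rho^{-1})$ allows the mean motion to be string stable. They leave multiple predecessors for future work. Limitations for broad classes of linear controllers with finite range are given in [8], but they do not involve a signal-to-noise ratio (SNR).

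This paper asks whether a longer communication range can compensate for a fixed SNR, and at what rate. For identical linear controllers and a positive actuation delay, the contributions are as follows.

1. The static law of [1], extended to $r$ predecessors, has a headway floor that no range removes.
2. Dynamic controllers have no floor at any SNR above 0 dB. Their headway decays like a power of $r$.
3. The $1/r$ law fails at every finite SNR, even if vehicles also transmit spacing errors and relative velocities.
4. For acceleration messages, the loss in the exponent is asymptotic to $\log\log\rho/\log\rho$ at high SNR.

The lower bound rests on the fact that nominal contributions of different links can cancel, but their unknown biases cannot. The upper bound uses distant vehicles as a preview, from which a damping term is built that tolerates these biases. Two classical ideas are borrowed: reading gain uncertainty as an omitted-value condition [9], and rescaling at an extremal point, as in Zalcman's lemma [10].

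Section II gives the vehicle model and notation. Section III states and proves the main theorem. Section IV evaluates some constants, and Section V concludes.

## II. Preliminaries

The followers $i=1,\dots,N$ obey
$$\ddot x_i=a_i,\qquad \tau_i\dot a_i(t)+a_i(t)=u_i(t-\ell),\tag{1}$$
where the lags $\tau_i\in(0,\tau_0]$ are unknown and $\ell>0$ is the actuation delay. The model of [1] has $\ell=0$. We include the delay because, without it, high-gain feedback of a vehicle's own acceleration makes the headway arbitrarily small already for $r=1$ [2, Remark 3].

**Definition II.1.** Let $v_i=\dot x_i$, let $d$ be the standstill distance, and let $h_w>0$ be the time headway. The relative velocity and the spacing error are
$$\Delta v_i=v_i-v_{i-1},\qquad \delta_i=x_i-x_{i-1}+d+h_wv_i.$$

The string is in equilibrium for $t\le0$. Vehicle 0 then performs a maneuver $a_0\in L_2$, while the vehicles ahead of it, which have negative indices, remain in equilibrium. With hats denoting Laplace transforms,
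$$s^2\hat\delta_i=(1+h_ws)\hat a_i-\hat a_{i-1}.\tag{2}$$

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$, and logarithms are natural. For a power series $f(z)$, $\|f\|_1$ and $\|f\|_2$ are the $\ell_1$ and $\ell_2$ norms of its coefficients. For a signal, $\|\cdot\|_2$ is the $L_2$ norm. The geometric mean of $|f|$ on the unit circle is $\mathcal M(f)$. It is multiplicative, and superadditive on nonnegative functions. Besides textbook complex analysis, we use two results.

- **Dobrowolski–Smyth** [11, Theorem 1]. If a Laurent polynomial $f$ has at most $k\ge2$ terms, then $\mathcal M(f)$ is at least $2^{2-k}$ times the largest modulus of a coefficient.
- **Hardy's inequality** [12, Chapter 3]. If $f$ is analytic for $|z|<1$ and $f(0)=0$, then $\|f\|_1\le\frac12\sup_{t<1}\int_{-\pi}^{\pi}|f'(te^{j\varphi})|\,d\varphi$.

## III. Main Results

### A. Model of Noise

Let $\rho>1$ and $\mathcal I=[1-1/\rho,1+1/\rho]$. For $q=1,\dots,r$, vehicle $i$ receives
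$$y_{i,q}(t)=w_{i,q}(t)\,\big(M_qa_{i-q}+M_q'\Delta v_{i-q}+M_q''\delta_{i-q}\big)(t),\qquad w_{i,q}(t)\in\mathcal I.\tag{3}$$
The sender filters $M_q,M_q',M_q''$ are stable, proper and rational. We speak of *acceleration messages* when $M_q'=M_q''=0$. In that case vehicle 0 may be regarded as the leader.

A *design* consists of these filters and a proper finite-dimensional linear time-invariant controller, common to all followers, that computes $u_i$ from $a_i,\Delta v_i,\delta_i,y_{i,1},\dots,y_{i,r}$. An example is the static law
$$u_i=\sum_{q=1}^rk_{a,q}w_{i,q}(t)a_{i-q}-k_v\Delta v_i-k_p\delta_i,\qquad k_v,k_p>0,\ k_{a,q}\in\mathbb R,\tag{4}$$
which is the law of [1] when $r=1$. The position and velocity differences used in [2] can also be assembled from messages of the form (3).

Suppose that the noise processes of different receivers are independent and have constant means. Then $w_{i,q}$ is independent of the message it multiplies. The mean motion therefore obeys the same equations with each $w_{i,q}$ replaced by its mean. As in [1], these means are unknown.

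**Definition III.1.** A design is *robustly string stable in the mean* if the following hold.

1. For each lag, the closed loop of one follower is exponentially stable. Its state is $(\delta_i,\Delta v_i,a_i)$ together with the controller state, and its inputs are $a_{i-1}$ and the $y_{i,q}$.
2. There is a constant $C$ such that $\|a_i\|_2\le C\|a_0\|_2$ for all $N$, all $i\le N$, all lags and all constant $w_{i,q}\in\mathcal I$.

Let $h^*(r,\rho)$ be the infimum of the headways for which such a design exists. Let $h_a^*(r,\rho)\ge h^*(r,\rho)$ be the infimum for acceleration messages.

### B. Propagation Equation

Consider a design that satisfies the first condition of Definition III.1, with $\tau_i=\tau_0$ and constant $w_{i,q}=w_q$. Write its closed loop as $\hat a_i=H\hat a_{i-1}+\sum_qs^2K_q\hat y_{i,q}$. The transfer functions to $\delta_i$ are analytic at $s=0$, so by (2) each $K_q$ is analytic there. Substituting (3) gives
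$$\hat a_i=H\hat a_{i-1}+\sum_{q=1}^rw_q\big[F_q\hat a_{i-q}+G_q(\hat a_{i-q}-\hat a_{i-q-1})\big],\tag{5}$$
where $F_q=K_q(s^2M_q+h_wsM_q'')$ and $G_q=K_q(sM_q'+M_q'')$. Each of $H,F_q,G_q$ is $e^{-s\ell}$ times a bounded analytic function on $\mathbb C_+$. Near $s=0$,
$$H=1-h_ws+O(s^2),\qquad F_q=h_wsG_q(0)+O(s^2).\tag{6}$$

As formal power series, $\sum_{i\ge0}\hat a_iz^i=\hat a_0/p_w$, where
$$p_w(s,z)=(1-z)Q_w+\pi_w,\qquad Q_w=1-\sum_qw_qG_qz^q,\qquad \pi_w=z(1-H)-\sum_qw_qF_qz^q.\tag{7}$$
For acceleration messages, $Q_w=1$.

### C. Stability Analysis

**Theorem III.1.** There are absolute constants $C_0,C_1$ such that the following hold for the platoon (1), (3), for all $\tau_0,\ell>0$ and $\rho>1$.

**(a)** There is $h_0(\rho,\tau_0,\ell)>0$ such that, for every $r$, the static law (4) can be robustly string stable in the mean only if $h_w\ge h_0$.

**(b)** With $\Gamma=C_1\log(2\rho)$, there is $c=c(\rho,\Gamma)>0$ such that
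$$h^*(r,\rho)\ge c\,\ell\,r^{-1+1/\Gamma}\qquad(r\ge3).$$
Given $\varepsilon>0$, for all sufficiently large $\rho$ the same bound holds for $h_a^*$ with $\Gamma=(1+\varepsilon)\log\rho/\log\log\rho$.

**(c)** There is $\gamma>1$ such that, for every $r\ge r_0$, some design with acceleration messages is robustly string stable in the mean with
$$h_w\le C(\tau_0+\ell)\,r^{-1+1/\gamma}.$$
Any integer $\gamma\ge2$ with $(C_0\gamma)^\gamma<\rho$ is admissible. For constant noise factors one may take $M_q=1$, and
$$\|a_i\|_2\le C\|a_0\|_2,\qquad \|\delta_i\|_2\le C'\|a_0\|_2.\tag{8}$$
With suitable sender filters $M_q$, every measurable noise realization with values in $\mathcal I$ satisfies
$$\sum_{i=1}^N\big(\|a_i\|_2^2+\|\delta_i\|_2^2\big)\le C'\big(\|a_0\|_2^2+\|v_0-v_0(0)\|_2^2\big).\tag{9}$$
Here $C$ and $r_0$ depend only on $\rho$ and $\gamma$. The constant $C'$ may also depend on $r,\tau_0,\ell$, but not on $N$, the individual lags or the noise.

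**(d)** Let $\beta_-(\rho)$ and $\beta_+(\rho)$ be the lower and upper limits of $\log\big(rh_a^*(r,\rho)\big)/\log r$ as $r\to\infty$. Then $0<\beta_-\le\beta_+<1$, and
$$\beta_\pm(\rho)=(1+o(1))\frac{\log\log\rho}{\log\rho}\qquad(\rho\to\infty).$$

**Remark III.1.** The acceleration gain in (8) is independent of both $N$ and $r$. The shorter headway is therefore not obtained at the price of growing acceleration amplification.

Statement (d) follows from (b) and (c), because the largest integer $\gamma$ with $(C_0\gamma)^\gamma<\rho$ is $(1+o(1))\log\rho/\log\log\rho$. We now prove the other statements.

#### 1) Consequences of string stability

In Lemmas III.1–III.4 the design is robustly string stable in the mean. Put
$$E(s)=|1-H(s)|+2\sum_q|F_q(s)|,\qquad A=2400\rho.$$
Since $w_q\le2$, we have $|\pi_w|\le E$ for $|z|\le1$.

**Lemma III.1.** $p_w(s,z)\ne0$ for $s\in\mathbb C_+$, $|z|\le1$ and $w\in\mathcal I^r$.

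*Proof.* Take $\hat a_0=s/(s+1)^2$. The numbers $|\hat a_i(s)|\le\|a_i\|_2/\sqrt{2\operatorname{Re}s}$ are bounded in $i$, so the series for $1/p_w$ converges for $|z|<1$. For $|z|=1$, Hurwitz's theorem shows that $p_w(\cdot,z)$ is zero-free or identically zero. The latter is impossible because $p_w\to1$ as $s\to+\infty$. ∎

**Lemma III.2.** For $s\in\mathbb C_+$ and $|z|\le1$, we have $E\le A$, $|Q_w|\le A$ and $|H|\le Ae^{-\ell\operatorname{Re}s}$.

*Proof.* Fix $s$, and let $p$ denote $p_w$ at $w=(1,\dots,1)$. Put
$$g_q=z^q\big(F_q+(1-z)G_q\big),\qquad n_q=\mathcal M(g_q)=\max(|F_q+G_q|,|G_q|),\qquad S=\sum_qn_q.$$
By Lemma III.1, $p-\rho^{-1}\sum t_qg_q$ has no zero in the closed unit disc for any $t\in[-1,1]^r$. In particular, $\mathcal M(p)=|p(0)|=1$.

The function $g_q/(\rho p)$ vanishes at 0 and omits $(-\infty,-1]\cup[1,\infty)$. It therefore equals $2\psi/(1+\psi^2)$ for an analytic $\psi$ with $|\psi|<1$ and $\psi(0)=0$. Since $\mathcal M(1+\psi^2)=1$, we get $n_q\le2\rho$.

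For $|z|=1$, separate the point $p(z)$ from the convex set $\{\rho^{-1}\sum t_qg_q(z)\}$. This gives a unimodular $\xi$ with $\sum_q|\operatorname{Re}\xi g_q|\le\rho|p|$. We also have
$$|\operatorname{Im}g_q\bar g_{q'}|\le|\operatorname{Re}\xi g_q|\,|g_{q'}|+|g_q|\,|\operatorname{Re}\xi g_{q'}|,\qquad |g_q|\le2n_q.$$
Hence
$$\sum_{q,q'}|\operatorname{Im}g_q\bar g_{q'}|\le4\rho S|p|\qquad(|z|=1).\tag{10}$$

If $|q-q'|\ge2$, then $g_q\bar g_{q'}$ has at most three terms, with nonzero exponents of one sign. One of its coefficients has modulus at least $n_qn_{q'}/3$. Its imaginary part thus has at most six terms and a coefficient of modulus at least $n_qn_{q'}/6$. By the Dobrowolski–Smyth theorem, its geometric mean is at least $n_qn_{q'}/96$.

Taking geometric means in (10) gives
$$S^2-6\rho S\le\sum_{|q-q'|\ge2}n_qn_{q'}\le384\rho S,$$
so $S\le390\rho$. Next, $|H|\le1+2S$, since otherwise Rouché's theorem gives $p$ a zero in the disc. It follows that $E\le2+6S\le A$ and $|Q_w|\le1+2S\le A$. The last claim follows from the maximum principle for the bounded function $e^{s\ell}H$. ∎

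In particular,
$$|H(s_1)|\le\tfrac12\quad\text{and}\quad E(s_1)\ge\tfrac12\qquad\text{at }s_1=\log(2A)/\ell.\tag{11}$$

The next lemma says that unknown biases cannot be cancelled.

**Lemma III.3.** For $s\in\mathbb C_+$ and every $|z|=1$, we have $\max_w|\pi_w|\ge E/A$ and $\max_w|Q_w|\ge1/A$.

*Proof.* For complex $c_0,\dots,c_r$, let $m_*=\max_w|c_0-\sum w_qc_q|$. Comparing the choices $w_q=1\pm t_q/\rho$ gives $|\sum t_qc_q|\le\rho m_*$ for all $t\in[-1,1]^r$. Treating real and imaginary parts separately, $\sum_{q\ge1}|c_q|\le2\rho m_*$. Since $|c_0|\le m_*+\sum_{q\ge1}|c_q|$, we obtain $|c_0|+2\sum_{q\ge1}|c_q|\le7\rho m_*$. Apply this to $\pi_w$ and to $Q_w$. ∎

**Lemma III.4.** If $\operatorname{Re}(1/s)\ge3A^2rh_w$, then $E(s)\le1/r$.

*Proof.* The polynomial $p_w(s,\cdot)$ has at most $r+1$ zeros $z_k$. Each has $|z_k|>1$, and hence $\operatorname{Re}(1-z_k)^{-1}<1/2$. Therefore
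$$\Psi(s)=r-\frac{\partial_zp_w(s,1)}{p_w(s,1)}$$
has nonnegative real part on $\mathbb C_+$.

By (6), $p_w(s,1)=h_wsQ_w(0,1)+O(s^2)$ and $\partial_zp_w(s,1)=-Q_w(0,1)+O(s)$. The affine function $w\mapsto Q_w(0,1)$ is not identically zero. So, for a dense set of $w$, $\Psi$ has a simple pole at 0 with residue $1/h_w$. The Herglotz representation then gives $\operatorname{Re}\Psi\ge\operatorname{Re}\frac1{h_ws}$. Thus
$$|\pi_w(s,1)|\Big(\operatorname{Re}\frac1{h_ws}-r\Big)\le|\partial_zp_w(s,1)|\le A+rE(s),$$
and this extends to all $w$ by continuity. Choosing $w$ by Lemma III.3 yields $rE(3A-A^{-1}-1)\le A$. ∎

#### 2) Proof of Statement (a)

Suppose that $h_w\to0$ along a sequence of designs (4) that are robustly string stable in the mean, with $r$ allowed to vary. Put
$$V(s)=(\tau_0s+1)e^{s\ell},\qquad \mathcal D=s^2V+(k_v+h_wk_p)s+k_p.$$
Then $H=(k_vs+k_p)/\mathcal D$ and
$$\mathcal Dp_w=s^2\Big(V-\sum_qw_qk_{a,q}z^q\Big)+h_wk_ps+(1-z)(k_vs+k_p).$$
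By (11), $k_vs_1+k_p\le s_1^2V(s_1)+h_wk_ps_1$. Hence $k_v$ and $k_p$ remain bounded.

Let $\bar k_w=\sum w_qk_{a,q}$. Near $s=0$, $p_w$ has the zero
$$z(s)=1+h_ws+\frac{1-\bar k_w-h_wk_v}{k_p}s^2+O(s^3).$$
Lemma III.1 gives $|z(j\omega)|\ge1$, so $\bar k_w\ge1-h_wk_v-h_w^2k_p/2$. It also gives $p_w(s,1)>0$ for real $s>0$, so $\bar k_w<V(s)+h_wk_p/s$.

Taking $s=\sqrt{h_w}$, we find that $\bar k_w\to1$ uniformly in $w$. But the choices $w_q\equiv1\pm1/\rho$ give values of $\bar k_w$ in the fixed ratio $(\rho+1)/(\rho-1)$, a contradiction. ∎

#### 3) Proof of Statement (b)

Lemma III.4 and (11) show that $E$ rises from $1/r$ to $1/2$. We prove that it cannot rise faster than a fixed power of $s$.

Let $\operatorname{dist}$ be the hyperbolic distance on $\mathbb C_+$, with length element $|ds|/\operatorname{Re}s$. On the positive axis it equals $|\log(s/s')|$. Let $B_t$ be the closed ball of radius $t$ about a point $s_c$.

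**Lemma III.5.** Let $D\ge2$, $R=e^D$ and $0<X\le Y$. If $g$ is analytic on $\mathbb C_+$, $|g|\le X$ on $B_{1/2}$ and $\operatorname{Re}g\le Y$ on $B_{D+2}$, then
$$|g|\le16RY\,(X/Y)^{1/(2R)}\quad\text{on }B_D.$$

*Proof.* Map $\mathbb C_+$ to the unit disc so that $B_t$ becomes the disc of radius $\tanh(t/2)$. The radii of $B_{D+1}$ and $B_{D+2}$ differ by at least $1/(4R)$. The Borel–Carathéodory inequality therefore gives $|g|\le16RY$ on $B_{D+1}$. Now apply Hadamard's three-circles theorem to $B_{1/2}\subset B_D\subset B_{D+1}$. The weight of the inner circle is
$$\frac{\operatorname{artanh}e^{-D}-\operatorname{artanh}e^{-D-1}}{\operatorname{artanh}e^{-1/2}-\operatorname{artanh}e^{-D-1}}\ge\frac1{2R}.\qquad∎$$

The parameters $\Gamma$ and $D\ge2$ are chosen below. Put $R=e^D$ and $s_0=1/(3A^2Rrh_w)$. By Harnack's inequality for $\operatorname{Re}(1/s)$ and Lemma III.4, $E\le1/r$ within distance $D$ of $s_0$.

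Since $E$ is continuous, bounded and not identically zero, $E(s)e^{-\Gamma\operatorname{dist}(s,s_0)}$ attains a positive maximum at some $s_*$. Write $E_*=E(s_*)$. We claim that
$$\operatorname{dist}(s_*,s_0)\le D.\tag{12}$$
Suppose not. Let $s_c$ be the point at distance $D$ from $s_*$ on the geodesic towards $s_0$. Maximality and the triangle inequality give
$$E(s)\le E_*\,e^{\Gamma(\operatorname{dist}(s,s_c)-D)}\qquad(s\in\mathbb C_+).\tag{13}$$

*Acceleration messages.* Assume that
$$\Gamma(D-1)>\log(2A)+2R\log(24RY),\qquad Y=2\Gamma+\log(2A).\tag{14}$$
Choose $z$ on the unit circle with $|1-z|=E_*/A\le1$. By Lemma III.3, there is $w$ for which
$$\psi=\frac{p_w(\cdot,z)}{1-z}=1+\frac{\pi_w(\cdot,z)}{1-z}$$
satisfies $|\psi(s_*)-1|\ge1$. This function is zero-free, and $|\psi-1|\le AE/E_*$.

Put $X=2Ae^{-\Gamma(D-1)}$, which is less than $(24RY)^{-2R}$. By (13), $|\psi-1|\le X/2$ on $B_{1/2}$ and $|\psi|\le e^Y$ on $B_{D+2}$. A branch $g$ of $\log\psi$ thus satisfies the hypotheses of Lemma III.5. It follows that $|g(s_*)|\le2/3<\log2$, which contradicts $|e^{g(s_*)}-1|\ge1$.

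To satisfy (14), take
$$R=\frac{\log\rho}{(\log\log\rho)^2},\qquad \Gamma=(1+\varepsilon)\frac{\log\rho}{\log\log\rho}.$$
As $\rho\to\infty$, the two sides of (14) are $(1+\varepsilon+o(1))\log\rho$ and $(1+o(1))\log\rho$.

*General messages.* Take $D=2$ and $\Gamma=C_2\log A$, with $C_2\ge3$. Choose $|z|=1$ with $|1-z|=E_*e^{-\Gamma}$, and put $\psi_w=Q_w+\pi_w/(1-z)$. By (13) and Lemmas III.1–III.3, each $\psi_w$ is zero-free, and
$$|\psi_w|\le2A\ \text{ on }B_1,\qquad |\psi_w|\le2e^{3\Gamma}\ \text{ on }B_4,$$
$$\max_w|\psi_w(s_c)|\ge\frac1{2A},\qquad \max_w|\psi_w(s_*)|\ge\frac{e^\Gamma}{2A}.$$

If an affine function on $[0,1]$ has modulus at least $a$ at an endpoint, its modulus is below $a/10$ only on an interval of length at most $2/9$. So some $w$ on the segment between the two maximizers attains both lower bounds up to a factor of 10.

For this $w$, let $g=\log(\psi_w/\psi_w(s_c))$ with $g(s_c)=0$. Then $\operatorname{Re}g\le\log(40A^2)\le3\log A$ on $B_1$, so $|g|\le7\log A$ on $B_{1/2}$ by Borel–Carathéodory. Moreover, $\operatorname{Re}g\le4\Gamma$ on $B_4$ and $\operatorname{Re}g(s_*)\ge\Gamma-3\log A$. Lemma III.5 gives
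$$C_2-3\le64e^2C_2\Big(\frac7{4C_2}\Big)^{1/(2e^2)},$$
which is false for a sufficiently large absolute constant $C_2$.

Thus (12) holds in both cases, and $E(s)\le r^{-1}e^{\Gamma\operatorname{dist}(s,s_0)}$ on $\mathbb C_+$. For $r\ge3$, Lemma III.4 and (11) imply $s_1>s_0$. Hence $(s_1/s_0)^\Gamma\ge r/2$, that is,
$$h_w\ge\frac{\ell}{3A^2R\log(2A)}\cdot\frac{(r/2)^{1/\Gamma}}{r}.\tag{15}$$
Since $\log A\le12\log(2\rho)$, Statement (b) follows. ∎

#### 4) Proof of Statement (c)

We first construct an idealized propagation law with infinite range and zero headway. We then truncate it and realize it on (1).

**Definition III.2.** Let $\gamma>1$ and $b(s)=\min(1,|s|^\gamma)$. Consider
$$p^\circ=1-zH^\circ(s)-F^\circ(s,z),\qquad F^\circ=\sum_{q\ge1}F_q^\circ(s)z^q,$$
with coefficients that are analytic on $\mathbb C_+$, continuous on its closure and real for real $s$. We call $p^\circ$ a *prototype of order $\gamma$ and cost $\rho_0$* if $|H^\circ|+\|F^\circ\|_1\to0$ as $|s|\to\infty$ and, for some $C,c>0$,
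$$|1-H^\circ|+\|F^\circ\|_1\le Cb,\qquad |p^\circ|\ge\max\big(cb,\ \|F^\circ\|_1/\rho_0\big)\tag{16}$$
whenever $\operatorname{Re}s\ge0$ and $|z|\le1$.

**Lemma III.6.** For every $\rho_0>1$ there is a prototype of cost $\rho_0$ and some order $\gamma>1$.

*Proof.* Fix $\rho_1\in(1,\rho_0)$. Let $k(\zeta)=(1+\zeta/n)^{-n}$, and put
$$I=\int_0^\infty|k(jx)|\,dx,\qquad J=\operatorname{Re}\int_0^\infty k(jx)e^{jx}\,dx.$$
After the substitution $x=\sqrt n\,t$, both integrands tend to $e^{-t^2/2}$ and are dominated by $(1+t^2/2)^{-1}$. So $I/J\to1$ as $n\to\infty$. Fix an integer $n\ge3$ with $I<\rho_1J$.

For $\xi>0$ and $|\arg\sigma|\le3\pi/4$, define
$$H^\circ=\frac1{1+\sigma},\qquad F_q^\circ=\xi\sigma^2k(q\sigma).$$
In this sector $|k(\zeta)|+|\zeta k'(\zeta)|\le C(1+|\zeta|)^{-3}$. Consequently,
$$\|F^\circ\|_1+\|\sigma\partial_\sigma F^\circ\|_1\le C\xi\min(|\sigma|,|\sigma|^{-1}),\qquad |1-H^\circ|+|\sigma\partial_\sigma H^\circ|\le C\min(1,|\sigma|).\tag{17}$$

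We claim that, for small $\xi$,
$$|p^\circ|\ge\max\Big(\tfrac12\xi J\min(1,|\sigma|),\ \|F^\circ\|_1/\rho_1\Big)\qquad(\operatorname{Re}\sigma\ge0,\ |z|\le1).\tag{18}$$
Otherwise there are counterexamples $(\sigma,z)$, with $\sigma\ne0$, along a sequence $\xi\to0$. By (17) they satisfy
$$1-|1+\sigma|^{-1}\le|1-zH^\circ|\le C\xi\min(1,|\sigma|).$$
Hence $\sigma\to0$, $\operatorname{Re}\sigma=o(|\sigma|)$ and $z=1+\sigma+o(|\sigma|)$. By conjugation we may assume $\sigma/|\sigma|\to j$. Dominated convergence for Riemann sums of mesh $|\sigma|$ gives
$$\frac{\|F^\circ\|_1}{\xi|\sigma|}\to I,\qquad \frac{-\operatorname{Re}F^\circ}{\xi|\sigma|}\to J.$$
Since $\operatorname{Re}(1-zH^\circ)\ge0$, we get $|p^\circ|\ge(J+o(1))\xi|\sigma|$. So these points eventually satisfy (18), a contradiction.

Fix such a $\xi$. By (17), rotating $\sigma$ through a small angle $\alpha$ changes $p^\circ$ and $\|F^\circ\|_1$ by $O(\alpha\min(1,|\sigma|))$. For small $\alpha>0$, we therefore have $|p^\circ|\ge\max(c\min(1,|\sigma|),\|F^\circ\|_1/\rho_0)$ on $|\arg\sigma|\le\pi/2+\alpha$. Now set $\sigma=s^\gamma$ with $\gamma=1+2\alpha/\pi$. ∎

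**Lemma III.7.** For every integer $m\ge2$ there is a prototype of order $m$ and cost $(C_0m)^m$.

*Proof.* All implied constants in this proof are absolute. On the sector $|\arg\zeta|\le\frac\pi2+\frac\pi{2m}$, define
$$U(\zeta)=\Big(\frac{\zeta}{1+\zeta}\Big)^{2m},\qquad \Lambda(\zeta)=m\int_0^\zeta U(t)\,\frac{dt}t.$$
There $|1+\zeta|\ge\cos(\frac\pi{2m})\max(1,|\zeta|)$, and $\cos(\frac\pi{2m})^{-2m}\le4$. Hence
$$|U|\le4\min(1,|\zeta|)^{2m},\qquad |1-U|\le8m/|\zeta|,\qquad |\Lambda|\le2|\zeta|^{2m}\ \text{ if }|\zeta|\le1.\tag{19}$$
For real $t>0$ we have $U\le t/(2m)$ and $0\le1-U\le2m/t$. Integrating along the real axis and then along a circular arc gives
$$\Lambda(\zeta)=m\log\max(1,|\zeta|/m)+O(m).\tag{20}$$

For $|z|<1$, put $\lambda=1-z$, $\zeta=s\lambda^{-1/m}$ and
$$p^\circ(s,z)=\lambda\,e^{\Lambda(\zeta)-\Lambda(s)}.$$
Then $p^\circ(s,0)=1$, and (20) gives
$$|p^\circ|=e^{O(m)}\frac{\max(|\lambda|,|s/m|^m)}{\max(1,|s/m|^m)}\ge e^{-O(m)}m^{-m}b(s).\tag{21}$$

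Differentiation gives $-\partial_zp^\circ=e^{\Lambda(\zeta)-\Lambda(s)}(1-U(\zeta))$. From (19), (20) and $|\lambda|\le2$,
$$|1+\partial_zp^\circ|\le e^{O(m)}\min(|\zeta|^{2m},|\zeta|^{m-1})\qquad(|s|\le1),$$
$$|\partial_zp^\circ|\le e^{O(m)}|\lambda|^{-1+1/m}/|s|\qquad(|s|\ge1).$$
For $z=te^{j\varphi}$ with $|\varphi|\le\pi$, we have $|\lambda|\ge|\varphi|/\pi$ and $|\zeta|^m\le\pi|s|^m/|\varphi|$. Integrating in $\varphi$ and applying Hardy's inequality yields
$$\|p^\circ-(1-z)\|_1\le e^{O(m)}|s|^m\quad(|s|\le1),\qquad \|p^\circ-1\|_1\le e^{O(m)}/|s|\quad(|s|\ge1).$$

In particular, $p^\circ$ and (21) extend to $|z|=1$. Let $H^\circ$ be minus the coefficient of $z$, so that $F_1^\circ=0$. The coefficients have the required regularity in $s$ by Cauchy's formula. Finally, $|1-H^\circ|+\|F^\circ\|_1\le e^{O(m)}b$, so (21) gives the cost $e^{O(m)}m^m$. ∎

Now fix a prototype of order $\gamma$ and cost $\rho_0<\rho$. Let $\eta>0$ be small, depending only on the prototype and $\rho$. In the four steps below, $C$, $c$ and the constants in the terms $O(\eta)$ and $O(\eta W)$ are independent of $\eta$ and $r$.

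*Step 1: Finite range.* For $r\ge2\log(1/\eta)$, put
$$\mu=\frac{\log(1/\eta)}r,\qquad \nu=1-\mu,\qquad \omega_0=\eta^2\mu^{1/\gamma},\qquad \chi=\frac s{s+\omega_0},\qquad W=|\chi|^2(\mu+b).$$
Note that $\nu^r\le\eta$. By polynomial approximation in $(1-s)/(1+s)$, there are real, stable, strictly proper rational functions $\tilde H,\tilde F_1,\dots,\tilde F_r$ with $\tilde F_q(0)=0$ and
$$|\tilde H-H^\circ|+\sum_{q\le r}|\tilde F_q-F_q^\circ|\le\eta\mu\qquad(\operatorname{Re}s\ge0).$$
Define the desired transfer functions by
$$H^{\rm d}=1-\mu\chi-\nu\chi^2(1-\tilde H),\qquad F_q^{\rm d}=\chi^2\nu^q\tilde F_q,$$
and put $F^{\rm d}=\sum_{q\le r}F_q^{\rm d}z^q$ and $p=1-zH^{\rm d}-F^{\rm d}$. These transfer functions are strictly proper. Near zero, $F_q^{\rm d}=O(s^2)$ and $H^{\rm d}=1-h_ws+O(s^2)$, where
$$h_w=\mu/\omega_0=\eta^{-2}\mu^{1-1/\gamma}.\tag{22}$$

In the *upper band* $|s|\ge\omega_0/\eta$ we have $|1-\chi|\le\eta$. Comparing coefficients gives
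$$\|p(s,\cdot)-p^\circ(s,\nu\,\cdot)\|_1=O(\eta W).$$
By (16), $p^\circ(s,\nu z)=1-\nu z+O(b)$ and its modulus is at least $cb$. Hence its modulus is at least $c(|1-z|+\mu+b)$. It follows that
$$p=p^\circ(s,\nu z)(1+O(\eta)),\qquad |p|\ge c(|1-z|+W).$$

In the *lower band* $0<|s|\le\omega_0/\eta$ we have $b\le\eta\mu$. Using $\operatorname{Re}\chi\ge|\chi|^2$,
$$|1-\mu\chi|\le1-W/4,\qquad |H^{\rm d}-(1-\mu\chi)|+\|F^{\rm d}\|_1=O(\eta W).\tag{23}$$
So $p=(1-z(1-\mu\chi))(1+O(\eta))$ there.

Let $p_{\min}(s)=\min_{|z|\le1}|p|$. These estimates, (16) and Parseval's identity give, in both bands,
$$p_{\min}\ge cW,\qquad \|F^{\rm d}\|_1\le(\rho_0+O(\eta))\,p_{\min},\qquad \|1/p\|_2^2\le C/W.\tag{24}$$

*Step 2: Realization.* Let $m=\lceil\gamma\rceil\ge2$. Treating $|s|\ge\omega_0$ and $|s|\le\omega_0$ separately, and using $\omega_0^m\le\mu$, we get $W\ge\frac14\min(1,|s|)^m$.

The quantity $|H^{\rm d}|+2\|F^{\rm d}\|_1$ is uniformly bounded. It is $O(\eta)$ for $|s|\ge\Omega$, where $\Omega\ge1$ depends on $\eta$ but not on $r$. With $\kappa=\Omega/\eta$ and $b_T(s)=2\min(1,|s|/\kappa)^m$, it follows that
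$$b_T\,\big(|H^{\rm d}|+2\|F^{\rm d}\|_1\big)=O(\eta W).\tag{25}$$

Choose the unit of time so that $\tau_0+\ell=1/(2m\kappa)$. In the original units, (22) becomes $h_w=2m\kappa\eta^{-2}(\tau_0+\ell)\mu^{1-1/\gamma}$, which is the asserted headway bound.

Let $L=1-(s/(s+\kappa))^m$, and use the controller
$$\hat u_i=\frac{s^2L}{1-L}\left[\frac{(1+h_ws)H^{\rm d}-1}{s^2}\,\hat a_i-H^{\rm d}\hat\delta_i+\sum_{q=1}^r\frac{F_q^{\rm d}}{s^2M_q}\,\hat y_{i,q}\right],\tag{26}$$
where $M_q$ and $1/M_q$ are stable and proper. The filters in the bracket are stable and strictly proper. Multiplying them by $s+1$, and dividing the prefactor by $s+1$, gives a proper realization.

Put $P_i=e^{-s\ell}/(\tau_is+1)$. For $\operatorname{Re}s\ge0$ we have $|P_i-1|\le(\tau_0+\ell)|s|$ and $|L|\le m\kappa/|s+\kappa|$. Thus $|(P_i-1)L|\le1/2$.

By (2), the loop gain of one follower is $P_iL/(1-L)$. Its open loop has exactly $m$ poles at zero, and all its other poles are stable. The characteristic function is therefore a Hurwitz polynomial times $1+(P_i-1)L$. The system is of retarded type, so it is exponentially stable. Its response is
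$$\hat a_i=T_i\Big[H^{\rm d}\hat a_{i-1}+\sum_q\frac{F_q^{\rm d}}{M_q}\hat y_{i,q}\Big],\qquad T_i=\frac{P_iL}{1+(P_i-1)L},\qquad |T_i-1|\le b_T.\tag{27}$$

By (2), (27) and $m\ge2$, the transfer functions from $a_{i-1}$ and $y_{i,q}$ to $\delta_i$ are bounded uniformly in $\tau_i$. It remains to bound the accelerations.

*Step 3: Constant noise factors.* Here $M_q$ cancels in (27). Fix $s=j\omega\ne0$, and let $\|\hat a\|$ be the Euclidean norm of $(\hat a_0,\dots,\hat a_N)$. Equation (27) reads
$$\hat a_i=H^{\rm d}\hat a_{i-1}+\sum_q(F_q^{\rm d}+\Delta_{i,q})\hat a_{i-q},\qquad \sum_q\sup_i|\Delta_{i,q}|\le\frac{\|F^{\rm d}\|_1}\rho+O(\eta W).$$
The lower triangular Toeplitz matrix with symbol $1/p$ has norm at most $1/p_{\min}$. So (24) gives
$$\|\hat a\|\le\|1/p\|_2\,|\hat a_0|+\big(\rho_0/\rho+O(\eta)\big)\|\hat a\|.$$
For small $\eta$, this implies $\|\hat a\|^2\le C|\hat a_0|^2/W$.

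In the upper band, $|H^{\rm d}-1|+\|F^{\rm d}\|_1\le CW$. Hence $\sum_{i\ge1}|\hat a_i-\hat a_{i-1}|^2\le CW^2\|\hat a\|^2$. Telescoping and the Cauchy–Schwarz inequality give
$$|\hat a_i|^2\le|\hat a_0|^2+CW\|\hat a\|^2\le C|\hat a_0|^2.$$

In the lower band, (23) shows that the moduli of the coefficients in the recursion sum to at most 1. So $|\hat a_i|\le|\hat a_0|$ by induction. Integrating over $\omega$ proves (8).

*Step 4: Arbitrary noise realizations.* On the imaginary axis, put
$$f_q=\frac{(1+b_T)|F_q^{\rm d}|}{\rho\,p_{\min}},\qquad \theta=\frac{1+\rho_0/\rho}2<1.$$
For small $\eta$, (24) and (25) give $\sum f_q\le\theta$. Each $f_q$ is even and continuous. It tends to zero at $0$ and $\infty$, because $f_q\le C|\tilde F_q|/\mu$.

Trigonometric approximation and Fejér–Riesz factorization therefore give real rational $M_q$, with $M_q$ and $1/M_q$ stable and proper, such that $f_q<|M_q|^2<f_q+(1-\theta)/r$. Thus
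$$\sum_q|M_q|^2\le1,\qquad \sum_qf_q^2/|M_q|^2\le\theta.$$

All accelerations lie in $L_2$, by induction on $i$. Let $Z^2=\sum_{i=0}^N\|a_i\|_2^2$ and $e_{i,q}=y_{i,q}-M_qa_{i-q}$. Since $|e_{i,q}(t)|\le|(M_qa_{i-q})(t)|/\rho$, we have $\sum_{i,q}\|e_{i,q}\|_2^2\le Z^2/\rho^2$.

Applying the Toeplitz bound and the Cauchy–Schwarz inequality to (27),
$$\|\hat a\|\le\frac{C|\hat a_0|}{\sqrt W}+O(\eta)\|\hat a\|+\rho\sqrt\theta\,\Big(\sum_{i,q}|\hat e_{i,q}|^2\Big)^{1/2}.$$
Take $L_2$ norms in $\omega$ and use $1/W\le(1+\omega_0^2/\omega^2)/\mu$. This gives
$$\big(1-\sqrt\theta-O(\eta)\big)Z\le C\mu^{-1/2}\big(\|a_0\|_2+\omega_0\|v_0-v_0(0)\|_2\big).$$
For small $\eta$ this proves (9), and Theorem III.1 follows. ∎

**Remark III.2.** The lower bounds use only one lag value, one maneuver, and biases that are the same for all followers. They therefore also apply to every internally stable design that satisfies (9). They allow $\sup_i\|a_i\|_2/\|a_0\|_2$ to be any finite number, so they also cover definitions that require it to be at most one.

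## IV. Numerical Illustration

This section evaluates two conditions from the proof. No simulations are reported.

For $n=3$ in Lemma III.6, $I=3$. The function $k$ is the Laplace transform of $\frac{27}2t^2e^{-3t}$, so Fourier inversion at $t=1$ gives $J=27\pi/(2e^3)$. Hence $I/J\approx1.421$. This third-order kernel already removes the headway floor for every $\rho\ge1.43$, an SNR of about 3.1 dB.

For the value $\rho=5$ used in [1], $A=12000$. With $D=2$ and $\Gamma=175$, the right side of (14) is about 173.6. So (14) holds, and $\beta_-(5)\ge1/175$. The constants have not been optimized. The theorem describes scaling for large $r$ and does not give a tuning rule for two or three predecessors.

## V. Conclusion

We have studied the benefit of look-ahead for delayed vehicles with identical linear controllers and multiplicative V2V noise of unknown mean. The static acceleration-feedforward law has a headway floor. Dynamic controllers remove it at every SNR above 0 dB, but cannot recover the $1/r$ law at any finite SNR. For acceleration messages, the loss in the exponent is asymptotic to $\log\log\rho/\log\rho$.

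The exact exponent at a given $\rho$ remains open, as does the question whether transmitting spacing errors removes the factor $\log\log\rho$. Nonlinear coding, peak error bounds and collision avoidance are not treated here.
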